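# Robust recovery via incoherent subspace projections: a short proof with sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the recovery guarantee for APIS, the alternating projection method of Mukhoty, Dutta and Kar (2021). Their main theorem asserts linear convergence for two $\mu$-incoherent unions of subspaces if $\mu<1/9$, or if $\mu<1/3$ and the signal lies in a known subspace. For arbitrary unions this statement is false, as three lines in the plane show. The published argument tacitly assumes that the projections within each union commute. We prove the theorem under that assumption, with both original constants and an iteration count that does not depend on the corruption. The proof consists of one chain of three inequalities and an induction. With no extra work it applies to all finite unions, under a threshold determined by the angles within each union. We show that this threshold cannot be raised.

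## 1 Introduction and problem statement

Let $\mathscr A=\bigcup_{i=1}^P A_i$ and $\mathscr B=\bigcup_{j=1}^Q B_j$ be unions of subspaces of $\mathbb R^n$. A signal $\mathbf a^*\in\mathscr A$ is corrupted by an arbitrary vector $\mathbf b^*\in\mathscr B$, and we observe

$$\mathbf y=\mathbf a^*+\mathbf b^*. \tag{1}$$

Algorithm 1 estimates the two components in turn. When does it recover $\mathbf a^*$?

**Algorithm 1** APIS (Mukhoty et al. 2021)

> Set $\mathbf a^0=\mathbf 0$. For $t=0,\dots,T-1$, compute
> $$\mathbf b^{t+1}=\Pi_{\mathscr B}(\mathbf y-\mathbf a^t),\qquad \mathbf a^{t+1}=\Pi_{\mathscr A}(\mathbf y-\mathbf b^{t+1}).$$
> Return $\mathbf a^T$.

Here $\Pi_S(\mathbf z)$ is a point of $S$ nearest to $\mathbf z$ in the Euclidean norm $\|\cdot\|$, with ties broken arbitrarily. We call the subspaces that make up a union its *members*.

**Key idea:** Write each error as a difference $\mathbf v-\mathbf w$ of two vectors from the same union, and track the *total length* $\|\mathbf v\|+\|\mathbf w\|$. This number bounds the Euclidean error, and incoherence applies directly to each of the two vectors. In the commuting case, each projection multiplies the total length by at most $3\sqrt\mu$, or by at most $\sqrt\mu$ if the union has one member. This explains the constants $1/9$ and $1/3$.

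### 1.1 A guide to the paper

1. *What is the published statement?* Theorem 1 of Mukhoty et al. (2021) assumes $\mu$-incoherence (Definition 1 below) with $\mu<1/9$, or with $\mu<1/3$ if $P=1$. It concludes that $\|\mathbf a^T-\mathbf a^*\|\le\epsilon$ after $T=\mathcal O\big(\log\frac{\|\mathbf a^*\|+\|\mathbf b^*\|}{\epsilon}\big)$ iterations.
2. *Do we prove it exactly as printed?* No. It is false in that generality, and Sect. 2 gives a counterexample.
3. *What do we prove?* Corollary 1 is the published statement with the missing assumption made explicit. It is a special case of our Theorem 1, which covers all finite unions. The complete proof is in Sect. 5.1.
4. *Can the published constants be kept under a weaker angle condition?* No. Section 5.2 and Appendix A show that our threshold is sharp for every value of the angles.

## 2 The intuition behind the proof

**Why the constant is 3:** Let $U$ and $V$ be perpendicular lines and let $\mathbf w\in U$. Perturb $\mathbf w$ by a vector whose projection on each line has length at most $m$, and suppose the nearest point $\mathbf v$ of $U\cup V$ lands on the wrong line $V$. Only the perturbation contributes to $\mathbf v$, so $\|\mathbf v\|\le m$. The projection on $U$ has length at least $\|\mathbf w\|-m$ and is no longer than $\mathbf v$, so $\|\mathbf w\|\le 2m$. The error $\mathbf v-\mathbf w$ thus has total length at most $3m$. A translation will make the same calculation work for overlapping subspaces.

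**Why incoherence alone is not enough:** For $\delta>0$, take

$$\mathscr A=\operatorname{span}\{(1,0)\},\qquad \mathscr B=\operatorname{span}\{(0,1)\}\cup\operatorname{span}\{(\delta,1)\}.$$

These unions are $\mu$-incoherent with $\mu=\delta^2/(1+\delta^2)$, which can be arbitrarily small. Let $\mathbf a^*=(\delta,0)$ and $\mathbf b^*=(0,1)$. Then $\mathbf y=(\delta,1)$ lies in $\mathscr B$, so APIS gives $\mathbf b^t=\mathbf y$ and $\mathbf a^t=\mathbf 0$ for all $t\ge1$. No other algorithm can guarantee recovery either, since the admissible pair $(\mathbf 0,\mathbf y)$ produces the same observation. A correct theorem must therefore account for nearly parallel members within a union.

## 3 Related works and contributions

### 3.1 Contributions

We give one short argument for both cases of the APIS theorem, identify the assumption missing from its statement, and determine the sharp threshold when that assumption is dropped.

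### 3.2 The original analysis

The only earlier proof known to us is in Appendix A of Mukhoty et al. (2021). It splits each pair of true and selected subspaces into an intersection and two difference subspaces. It treats $P=1$ first. For general $P$ it uses six auxiliary subspaces, couples two error seminorms, and makes a further estimate to return to the Euclidean norm.

**Comparison:** We take from that proof the seminorms of Sect. 4, and the idea of comparing the selected subspace with the true one after discarding their common part. The latter is standard in sparse recovery (Needell and Tropp 2009; Foucart 2011). Tracking total length removes the difference subspaces, the second convergence analysis and the separate Euclidean estimate. The difference subspaces are also where the original proof needs commutativity (see Sect. 4), so removing them lets us handle all unions.

### 3.3 Analyses based on secants

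Blumensath (2009), Hegde and Baraniuk (2012) and Traonmilin et al. (2024) analyze related projection methods under conditions on *secants*, that is, on all differences of two model vectors. The last of these expresses the rate as a measurement constant times a projection constant, a pattern we follow. Bhatia et al. (2016) study the APIS iteration for linear regression with sparse corruptions, from a different starting point. Their condition involves the combined size of the true and estimated supports.

**Comparison:** Secant conditions also permit a very short argument, but it loses the constants. For $\mathbf u\in S$, the error $\mathbf h=\Pi_S(\mathbf u+\mathbf e)-\mathbf u$ satisfies $\|\mathbf h\|^2\le2\langle\mathbf e,\mathbf h\rangle$. If the cosines between secants of $\mathscr A$ and of $\mathscr B$ are at most $\nu$, this gives the rate $4\nu^2$, or $2\nu^2$ if $P=1$. For sparsity in orthonormal bases, $\mu$-incoherence gives $\nu^2\le4\mu$, or $\nu^2\le2\mu$ if $P=1$. That route therefore requires $\mu<1/16$ and $\mu<1/4$ respectively.

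### 3.4 Angles and atomic norms

The angle in Definition 2 is due to Friedrichs (1937); see Deutsch (2001, Ch. 9) for its classical role in alternating projections. Total length is a two-term version of the atomic norm of Chandrasekaran et al. (2012). Our proofs do not rely on any cited result.

## 4 Incoherence and angles within a union

For a finite union of subspaces $\mathscr U=\bigcup_i U_i$, define the seminorm

$$\|\mathbf z\|_{\mathscr U}=\max_i\|\Pi_{U_i}\mathbf z\|.$$

**Definition 1** (*Incoherence*; Mukhoty et al. 2021) For $\mu>0$, the unions $\mathscr A,\mathscr B$ are *$\mu$-incoherent* if

$$\|\mathbf a\|_{\mathscr B}\le\sqrt\mu\,\|\mathbf a\|\quad\text{and}\quad\|\mathbf b\|_{\mathscr A}\le\sqrt\mu\,\|\mathbf b\|\qquad\text{for all }\mathbf a\in\mathscr A,\ \mathbf b\in\mathscr B.$$

**Definition 2** (*Friedrichs cosine*) Let $c_{\mathscr U}$ be the least $c\ge0$ such that $\|\Pi_V\mathbf w\|\le c\|\mathbf w\|$ whenever $U,V$ are members of $\mathscr U$ and $\mathbf w\in U$ is orthogonal to $U\cap V$. Set

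$$\kappa_{\mathscr U}=\begin{cases}1&\text{if $\mathscr U$ has one member,}\\[2pt] \dfrac{3+c_{\mathscr U}}{1-c_{\mathscr U}}&\text{otherwise.}\end{cases}$$

We always have $c_{\mathscr U}<1$. Indeed, a unit vector $\mathbf w$ as above lies outside $V$, so $\|\Pi_V\mathbf w\|<1$. For each of the finitely many pairs $U,V$, these unit vectors form a compact set.

**Commuting unions:** The condition $c_{\mathscr U}=0$ says that $\Pi_V\Pi_U=\Pi_{U\cap V}$ for all members $U,V$, or equivalently that their projections commute. It holds for a single subspace, as in linear and kernel regression. It also holds when the members are spanned by subsets of one orthonormal basis, as with sparse corruptions and Fourier, Hadamard, wavelet or noiselet sparsity. The two unions may use different bases. Sparse regression with a non-orthogonal design generally has $c_{\mathscr A}>0$.

**Where the original proof uses commutativity:** For the true member $B^*$ and the selected member $B^+$, it uses the identity

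$$\mathbf b^*-\Pi_{B^+}\mathbf b^*=\Pi_{B^*\cap(B^+)^\perp}\mathbf b^*.$$

This forces $\Pi_{B^+}\mathbf b^*\in B^*\cap B^+$, and hence $\Pi_{B^+}\mathbf b^*=\Pi_{B^*\cap B^+}\mathbf b^*$. So the identity holds for all pairs of members and all $\mathbf b^*\in B^*$ only if $c_{\mathscr B}=0$. The same step is taken for $\mathscr A$.

## 5 Recovery and sharp thresholds

**Theorem 1** *Let $\mathscr A,\mathscr B$ be $\mu$-incoherent finite unions of subspaces, and let $\mathbf y$ be as in Eq. (1). Then for every $T\ge0$, APIS satisfies*

$$\|\mathbf a^T-\mathbf a^*\|\le(\kappa_{\mathscr A}\kappa_{\mathscr B}\,\mu)^T\,\|\mathbf a^*\|.$$

Commuting unions have $\kappa\le3$, and a single subspace has $\kappa=1$. Substituting these values gives the guarantee of Mukhoty et al.

**Corollary 1** *Suppose also that the projections within each union commute. Put $\rho=3\mu$ if $P=1$ and $\rho=9\mu$ otherwise. If $\mu<1/9$, or if $P=1$ and $\mu<1/3$, then for every $\epsilon>0$,*

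$$\|\mathbf a^T-\mathbf a^*\|\le\epsilon\qquad\text{whenever}\qquad T\ge\frac{\log(\|\mathbf a^*\|/\epsilon)}{\log(1/\rho)}.$$

### 5.1 Convergence analysis

**Lemma 1** *Let $\mathbf u\in\mathscr U$ and $\mathbf e\in\mathbb R^n$. Then $\Pi_{\mathscr U}(\mathbf u+\mathbf e)-\mathbf u=\mathbf v-\mathbf w$ for some $\mathbf v,\mathbf w\in\mathscr U$ with $\|\mathbf v\|+\|\mathbf w\|\le\kappa_{\mathscr U}\|\mathbf e\|_{\mathscr U}$.*

*Proof* If $\mathscr U$ has one member, take $\mathbf v=\Pi_{\mathscr U}\mathbf e$ and $\mathbf w=\mathbf 0$. Otherwise write $m=\|\mathbf e\|_{\mathscr U}$ and $c=c_{\mathscr U}$. Let $U$ be a member containing $\mathbf u$, and let $V$ be the member onto which $\mathbf u+\mathbf e$ is projected. Put

$$\mathbf w=\mathbf u-\Pi_{U\cap V}\mathbf u,\qquad\mathbf v=\Pi_V(\mathbf w+\mathbf e),$$

so that $\Pi_V(\mathbf u+\mathbf e)-\mathbf u=\mathbf v-\mathbf w$.

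Translation by a vector of $U\cap V$ preserves the distances to $U$ and to $V$. Hence $\mathbf w+\mathbf e$, like $\mathbf u+\mathbf e$, is at least as close to $V$ as to $U$. By Pythagoras, its projection on $V$ is at least as long as its projection on $U$. Together with the triangle inequality and Definition 2, this gives

$$\|\mathbf w\|-m\ \le\ \|\Pi_U(\mathbf w+\mathbf e)\|\ \le\ \|\mathbf v\|\ \le\ c\|\mathbf w\|+m.$$

Thus $\|\mathbf w\|\le 2m/(1-c)$, and $\|\mathbf v\|+\|\mathbf w\|\le(1+c)\|\mathbf w\|+m\le\kappa_{\mathscr U}m$. ∎

*Proof of Theorem 1* Suppose $\mathbf a^*-\mathbf a^t$ is a difference of two vectors of $\mathscr A$ with total length at most $r$. For $t=0$ this holds with $r=\|\mathbf a^*\|$. Applying incoherence to both vectors gives $\|\mathbf a^*-\mathbf a^t\|_{\mathscr B}\le\sqrt\mu\,r$. Since

$$\mathbf b^{t+1}=\Pi_{\mathscr B}\big(\mathbf b^*+(\mathbf a^*-\mathbf a^t)\big),$$

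Lemma 1 shows that $\mathbf b^*-\mathbf b^{t+1}$ is a difference of two vectors of $\mathscr B$ with total length at most $\kappa_{\mathscr B}\sqrt\mu\,r$.

The same step with the unions exchanged shows that $\mathbf a^*-\mathbf a^{t+1}$ is a difference of two vectors of $\mathscr A$ with total length at most $\kappa_{\mathscr A}\kappa_{\mathscr B}\,\mu r$. Since total length bounds the Euclidean norm, induction completes the proof. ∎

The proof holds verbatim in $\mathbb C^n$, so complex bases are covered too.

### 5.2 Can the threshold be improved?

Theorem 1 gives recovery when $\mu<1/(\kappa_{\mathscr A}\kappa_{\mathscr B})$. The next result, proved in Appendix A, shows that no larger threshold is valid.

**Theorem 2** *Let $c,c'\in[0,1)$, and put $\kappa=\frac{3+c}{1-c}$ and $\kappa'=\frac{3+c'}{1-c'}$. In each of the following cases there is a $\mu$-incoherent instance in $\mathbb R^5$, with $Q=2$ and $c_{\mathscr B}=c$, on which APIS has $\|\mathbf a^t-\mathbf a^*\|>1$ for all $t$:*

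1. *$P=1$ and $\mu=1/\kappa$;*
2. *$P=2$, $c_{\mathscr A}=c'$, and $\mu$ is any number greater than $1/(\kappa\kappa')$.*

In particular, $1/3$ and $1/9$ are optimal for commuting unions, and they cease to be valid in general once a positive Friedrichs cosine is allowed.

## Appendix

## A Sharpness of the thresholds: a proof of Theorem 2

This appendix is not needed for Theorem 1 or Corollary 1.

### A.1 A common construction

Let $\lambda\ge0$ and $\theta>0$ be parameters, and put

$$\gamma=\frac{2\lambda}{\sqrt{(1-c)(1-c')}},\qquad\eta=\theta\sqrt{\frac2{1-c}}.$$

We will choose them so that $\gamma^2+\eta^2\le1$. Given an orthonormal basis $\mathbf f_1,\dots,\mathbf f_5$, define the unit vectors

$$\mathbf u_\pm=\sqrt{\tfrac{1+c'}2}\,\mathbf f_1\mp\sqrt{\tfrac{1-c'}2}\,\mathbf f_2,$$

$$\mathbf v_\pm=\sqrt{\tfrac{1+c}2}\,\mathbf f_4\pm\sqrt{\tfrac{1-c}2}\Big(\gamma\mathbf f_2+\eta\mathbf f_3+\sqrt{1-\gamma^2-\eta^2}\,\mathbf f_5\Big).$$

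For signs $\sigma,\tau$ they satisfy

$$\langle\mathbf u_+,\mathbf u_-\rangle=c',\quad\langle\mathbf v_+,\mathbf v_-\rangle=c,\quad\langle\mathbf u_\sigma,\mathbf v_\tau\rangle=-\sigma\tau\lambda,\quad\langle\mathbf f_3,\mathbf v_\tau\rangle=\tau\theta.$$

Let $\mathscr B=\operatorname{span}\{\mathbf v_+\}\cup\operatorname{span}\{\mathbf v_-\}$, so that $c_{\mathscr B}=c$. Let $\mathbf b^*=\beta\mathbf v_+$ with $\beta=2/(1-c)$. In both cases $\mathscr A$ will lie in $\operatorname{span}\{\mathbf f_1,\mathbf f_2,\mathbf f_3\}$, so

$$x_t:=\langle\mathbf a^*-\mathbf a^t,\mathbf v_-\rangle=-\langle\mathbf a^*-\mathbf a^t,\mathbf v_+\rangle.$$

It suffices to show by induction that $x_t>1$ for all $t$.

Suppose $x_t>1$. The inner products of $\mathbf y-\mathbf a^t$ with $\mathbf v_+$ and $\mathbf v_-$ are $\beta-x_t$ and $c\beta+x_t$. Their sum is positive, and the second exceeds the first by $2(x_t-1)>0$. The second therefore has larger absolute value, so $\mathbf b^{t+1}=(c\beta+x_t)\mathbf v_-$. Writing $\mathbf d=\mathbf b^*-\mathbf b^{t+1}$, we have $\mathbf a^{t+1}=\Pi_{\mathscr A}(\mathbf a^*+\mathbf d)$ and

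$$\langle\mathbf d,\mathbf f_3\rangle=\theta\xi,\qquad\langle\mathbf d,\mathbf u_\pm\rangle=\mp\lambda\xi,\qquad\text{where }\xi=(1+c)\beta+x_t>\kappa. \tag{2}$$

### A.2 Case 1: $P=1$

Take $\lambda=0$ and $\theta^2=1/\kappa$, so that $\gamma^2+\eta^2=2/(3+c)<1$. Let $\mathscr A=\operatorname{span}\{\mathbf f_3\}$ and $\mathbf a^*=-(2/\theta)\mathbf f_3$. The unions are $\theta^2$-incoherent, and $x_0=2$. If $x_t>1$, then (2) gives $\mathbf a^*-\mathbf a^{t+1}=-\theta\xi\mathbf f_3$, and so $x_{t+1}=\theta^2\xi>1$.

### A.3 Case 2: $P=2$

Take $\lambda^2=1/(\kappa\kappa')$, so that $\gamma^2=4/((3+c)(3+c'))\le4/9$. Choose $\theta>0$ small enough that $\gamma^2+\eta^2\le1$ and $\lambda^2+\theta^2\le\mu$. Let $\mathscr A$ have the two members $A_\pm=\operatorname{span}\{\mathbf u_\pm,\mathbf f_3\}$, so that $c_{\mathscr A}=c'$. The unions are $\mu$-incoherent because $\|\Pi_{A_\sigma}\mathbf v_\tau\|^2=\lambda^2+\theta^2$. Put

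$$\mathbf a^*=\alpha\mathbf u_+-(2/\theta)\mathbf f_3,\qquad\alpha=\frac{2\lambda\kappa}{1-c'}.$$

Then $x_0=\alpha\lambda+2>1$.

Suppose $x_t>1$. By (2), the inner products of $\mathbf a^*+\mathbf d$ with $\mathbf u_+$ and $\mathbf u_-$ are $\alpha-\lambda\xi$ and $c'\alpha+\lambda\xi$. Their sum is positive, and the second exceeds the first by $2\lambda(\xi-\kappa)>0$. Hence APIS selects $A_-$, and

$$\mathbf a^*-\mathbf a^{t+1}=\alpha\mathbf u_+-(c'\alpha+\lambda\xi)\mathbf u_--\theta\xi\mathbf f_3.$$

Taking the inner product with $\mathbf v_-$ gives

$$x_{t+1}=\lambda(1+c')\alpha+(\lambda^2+\theta^2)\xi>\lambda^2\kappa(\kappa'-1)+\lambda^2\kappa=1.$$

This completes the proof. ∎

## References

Bhatia, K., Jain, P., Kamalaruban, P., & Kar, P. (2016). *Efficient and consistent robust time series analysis*. arXiv:1607.00146.

Blumensath, T. (2009). *Sampling and reconstructing signals from a union of linear subspaces*. arXiv:0911.3514.

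Chandrasekaran, V., Recht, B., Parrilo, P. A., & Willsky, A. S. (2012). The convex geometry of linear inverse problems. *Foundations of Computational Mathematics, 12*(6), 805–849.

Deutsch, F. (2001). *Best approximation in inner product spaces*. Springer.

Foucart, S. (2011). Hard thresholding pursuit: An algorithm for compressive sensing. *SIAM Journal on Numerical Analysis, 49*(6), 2543–2563.

Friedrichs, K. (1937). On certain inequalities and characteristic value problems for analytic functions and for functions of two variables. *Transactions of the American Mathematical Society, 41*(3), 321–364.

Hegde, C., & Baraniuk, R. G. (2012). Signal recovery on incoherent manifolds. *IEEE Transactions on Information Theory, 58*(12), 7204–7214.

Mukhoty, B., Dutta, S., & Kar, P. (2021). Robust non-parametric regression via incoherent subspace projections. *Machine Learning, 110*, 2941–2989.

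Needell, D., & Tropp, J. A. (2009). CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis, 26*(3), 301–321.

Traonmilin, Y., Aujol, J.-F., & Guennec, A. (2024). *Towards optimal algorithms for the recovery of low-dimensional models with linear rates*. arXiv:2410.06607.
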